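# "How wide must my confidence ball be?"

Claude

*Autonomous unpublished manuscript*

# The optimal radius in the dual distribution-norm

## Abstract

Model-based Reinforcement Learning (RL) surrounds each estimated transition vector with a confidence ball. Maillard, Mann and Mannor proposed measuring this ball in the dual of the distribution-norm, and stated a radius for it. We determine the smallest valid radius, including its leading constant. Our formula is built from three scalar functions. It is accurate to a factor $1\pm\varepsilon$, up to an additive term that does not depend on the support size or the confidence level. It holds uniformly over all finite distributions and sample sizes, and so covers the Gaussian, Poisson and sparse regimes and the transitions between them. We also give a fully explicit finite-sample radius that is at most twice this formula. Once the points unlikely to be observed are discarded, the explicit radius is optimal up to a universal factor on every instance.

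## 1 Introduction

This paper is about one question: how far can an empirical distribution $\widehat p_n$ be from the true one $p$, when the error on each function is measured against the standard deviation of that function? Maillard, Mann and Mannor (2014) were led to it by Markov Decision Processes (MDPs), where the value of the next state often has a small variance despite a large range. Let $p$ have $K$ support points, with largest mass $p_1$ and smallest mass $p_0$, and put $t=\ln(1/\delta)$. Apart from the trivial bound $\sqrt{1/p_0-1}$, their main theorem asserts that, with probability $1-\delta$,

$$\|\widehat p_n-p\|_{\star,p}\le\sqrt{\frac{K-1}{n}}+2\sqrt{\frac{(2n-1)\,t}{n^2}\Big(\frac1{p_0}-\frac1{p_1}\Big)}.\tag{1}$$

This radius is far too large when $p_0$ is small. It is also too small when $p$ is uniform. In that case it does not depend on $\delta$, yet a constant sample violates it for every $n\ge2$. (Their Lemma 2 fails for uniform $p$.) We therefore look for the smallest radius that is valid for a given $(p,n,\delta)$.

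**Previous work** The quantity $n\|\widehat p_n-p\|_{\star,p}^2$ is Pearson's statistic. Its control by Talagrand's inequality goes back to Castellan and Massart (see Massart, 2007). With the constants of Bousquet (2002), this gives the radius

$$(1+\varepsilon)\sqrt{\frac{K-1}n}+\sqrt{\frac{2t}n}+\Big(\frac13+\frac1\varepsilon\Big)\frac{t}{n\sqrt{p_0}}\tag{2}$$

for every $\varepsilon>0$, and a Bennett-type refinement of it. It is thus already known that $p_0$ need not appear in the $n^{-1/2}$ term.

Other bounds follow from inequalities for U-statistics (Giné et al., 2000; Houdré and Reynaud-Bouret, 2003) and for Hilbert-valued martingales (Pinelis, 1994; Janz, 2026). Houdré et al. (2008) cover norms of independent Poisson counts, and Skorski (2020) covers unweighted collision counts. These upper bounds do not identify the quantile for a given $p$. Mirakhmedov (2020) obtains large deviation asymptotics in certain zones when $p_1\to0$. Louati (2025) treats the reversed $\chi^2$-divergence of smoothed estimators.

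Our formula reflects a competition between many small summands and one large summand. This phenomenon is classical for sums with stretched exponential tails (Nagaev, 1969). It also motivates the Huber statistic of Gupta and Price (2022) in uniformity testing.

**Contributions** Theorem 2 gives the optimal radius with its exact leading constant, assuming no relation between $n$, $K$ and $p_0$. To our knowledge, no such uniform result was available. It relies on Theorem 1, an explicit inequality whose deviation term is the Chernoff deviation of a single binomial variable. Corollary 1 gives matching upper and lower bounds with no additive term, at the same confidence level. An example shows that the radii obtained from Bousquet's inequality and from U-statistics can be too large by an unbounded factor.

**Outline** Section 2 contains the concentration results, and Section 3 applies them to MDPs. The lemmas and the corollary are proved in the supplementary material.

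## 2 The dual norm and its optimal radius

Let $p_1\ge\dots\ge p_K=p_0>0$ with $K\ge2$, and equip $\mathbb R^K$ with the Euclidean norm $\|x\|^2=\sum_i x_i^2/p_i$. For a probability vector $q$, the dual of the distribution-norm is

$$\|q-p\|_{\star,p}=\sup\{\mathbb E_qf-\mathbb E_pf:\ \mathrm{Var}_pf\le1\}=\|q-p\|,$$

by the Cauchy–Schwarz inequality (Maillard et al., 2014, Lemma 1). Let $X_1,\dots,X_n$ be i.i.d. with law $p$ under $P$, and let $(e_i)$ be the canonical basis. We set

$$Y_k=\frac1{\sqrt n}\sum_{j\le k}(e_{X_j}-p),\qquad \lambda=np_0,\qquad d=K-1,\qquad g(i)=\|e_i-p\|^2=\frac1{p_i}-1 .$$

The smallest valid radius is $\sqrt{x^*/n}$, where

$$x^*=\min\{x:\ P(\|Y_n\|^2>x)\le\delta\}.$$

An event of probability $e^{-s}$ can make $\|Y_n\|$ large in three ways, and we attach a function to each. Below, $\mathrm{KL}$ is the relative entropy and $\mathrm{kl}$ its Bernoulli version.

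*The rarest point may be visited too often.* We define

$$\kappa(s)=\max\{z\in[p_0,1]:\ n\,\mathrm{kl}(z,p_0)\le s\},\qquad \beta(s)=\sqrt n\,\frac{\kappa(s)-p_0}{\sqrt{p_0(1-p_0)}}.$$

*Too many different rare points may be visited.* This raises the effective dimension from $d$ to

$$D(s)=\max\{\mathbb E_qg:\ n\,\mathrm{KL}(q\|p)\le s\}=\inf_{\theta>0}\frac{s/n+\ln\mathbb E_pe^{\theta g}}{\theta}.$$

*All counts may fluctuate more than usual.* This is measured by the Chernoff bound of a chi-square law,

$$\Gamma(r,s)=\inf_{0<\theta<1}\frac{2s-r\ln(1-\theta)}{\theta}.$$

For $r>0$ we have $\Gamma(r,s)=r(1+\sigma^2)$, where $r(\sigma^2-\ln(1+\sigma^2))=2s$. On $[0,\infty)^2$, the function $\Gamma$ is continuous, homogeneous of degree one and nondecreasing in each argument. It satisfies $r\le\Gamma(r,s)\le(\sqrt r+\sqrt{2s})^2$.

**Lemma 1** *The functions $\beta$ and $D$ are nonnegative, nondecreasing and concave. Moreover:*

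*(a) Every probability vector $q$ satisfies $\sqrt n\|q-p\|\le\beta(n\,\mathrm{KL}(q\|p))$ and $|\mathbb E_qg-d|\le\sqrt{K/p_0}\,\|q-p\|$.*

*(b) $\beta(s)\le\sqrt{2s}+s/(3\sqrt\lambda)$ and $\sqrt d\le\sqrt{D(s)}\le\sqrt d+\sqrt{s/(2\lambda)}$.*

*(c) $\beta(s)^2\ge s$ for $s\le n\ln(1/p_0)$.*

### 2.1 An explicit concentration inequality

We begin with a radius that grants the whole budget $t$ to each of the first two mechanisms.

**Theorem 1** *Let $\delta\in(0,1)$ and $B=\sqrt{D(t)}+\beta(t)$. With probability at least $1-\delta$, we have $\max_{k\le n}\|Y_k\|\le B$, and hence*

$$\|\widehat p_n-p\|_{\star,p}\le\frac B{\sqrt n}\le\sqrt{\frac{K-1}n}+\sqrt{\frac{2t}n}+\frac{t/3+\sqrt{t/2}}{n\sqrt{p_0}}.\tag{3}$$

Pinsker's inequality gives $\beta(t)\le\sqrt{t/p_0}$, so $B\le\sqrt d+\frac32\sqrt{t/p_0}$ for $n\ge2$. Consequently $B/\sqrt n$ is smaller than the right side of (1) whenever $n\ge2$ and $p_1\ge2p_0$.

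The proof conditions on the bad event and applies the chain rule for entropy, following Marton (1986). It then splits the sum into a martingale and a drift, a discrete version of the use of Föllmer's drift in Lehec (2013).

**Proof** Let $E$ be any event of positive probability, $Q=P(\cdot\,|E)$ and $t'=\ln(1/P(E))$. Let $q_k$ be the law of $X_k$ given $X_1,\dots,X_{k-1}$ under $Q$, and let $\bar q=\frac1n\sum_k\mathbb E_Qq_k$. Convexity and the chain rule give

$$n\,\mathrm{KL}(\bar q\|p)\le\sum_{k=1}^n\mathbb E_Q\mathrm{KL}(q_k\|p)=t'.\tag{4}$$

By Lemma 1(a) and the concavity of $\beta$,

$$\frac1{\sqrt n}\sum_{k=1}^n\mathbb E_Q\|q_k-p\|\le\frac1n\sum_{k=1}^n\mathbb E_Q\,\beta\big(n\,\mathrm{KL}(q_k\|p)\big)\le\beta(t').\tag{5}$$

The process $Z_k=n^{-1/2}\sum_{j\le k}(e_{X_j}-q_j)$ is a $Q$-martingale. A conditional mean minimizes the mean squared distance, so every stopping time $\tau\le n$ satisfies

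$$\mathbb E_Q\|Z_\tau\|^2\le\frac1n\sum_k\mathbb E_Q\|e_{X_k}-q_k\|^2\le\frac1n\sum_k\mathbb E_Q\|e_{X_k}-p\|^2=\mathbb E_{\bar q}\,g\le D(t').$$

Therefore $\mathbb E_Q\|Y_\tau\|\le\sqrt{D(t')}+\beta(t')$.

Now take $E=\{\max_k\|Y_k\|>B\}$, and let $\tau$ be the first time at which $\|Y_k\|>B$. If $P(E)>\delta$, then $t'<t$ and $B<\mathbb E_Q\|Y_\tau\|\le B$, which is impossible. The second inequality in (3) is Lemma 1(b). $\square$

### 2.2 The exact radius

The optimal radius is obtained by making the rarest point share the budget with the rest of the support. We define

$$M=\max_{0\le s\le t}\Big\{\Gamma\big(D(s),s\big)+\beta(t-s)^2\Big\},\qquad F=\min\{M,B^2\}.$$

The choices $s=t$ and $s=0$ show that

$$\max\{D(t),\beta(t)^2\}\le F\le B^2\le4F.\tag{6}$$

If $\delta<p_0^n$, then $x^*$ equals the largest possible value $n(1/p_0-1)$, so we leave this case aside.

**Theorem 2 (Main result)** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, such that for all $K\ge2$, all $p$, all $n$ and all $\delta\in[p_0^n,1/2]$,*

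$$|x^*-F|\le\varepsilon F+C_\varepsilon\Big(1+\frac1{np_0}\Big).\tag{7}$$

*In particular, the smallest valid radius for $\|\widehat p_n-p\|_{\star,p}$ is $(1+o(1))\sqrt{F/n}$ whenever $F/(1+1/(np_0))\to\infty$.*

We have $F\ge\max\{K-1,t\}$. The last condition therefore holds, for instance, if $np_0$ is bounded away from zero and either $K\to\infty$ or $\delta\to0$.

An additive term cannot be avoided. For fixed $p$ and $\delta$, as $n\to\infty$, $x^*$ tends to a chi-square quantile and $F$ to its Chernoff bound. For $K=2$ and fixed $n$ and $\delta$, as $p_0\to0$, we have $x^*\to0$ and $F\to\infty$.

As an example, let $p$ be uniform, $n=K\to\infty$ and $t=\sqrt K\ln K$. Then $D\equiv K-1$ and $\beta(t)\sim2\sqrt K$. The resulting radii are as follows.

| Method | Radius |
|---|---|
| U-statistic inequalities, or (2) | of order $\ln K$ |
| Bousquet's inequality in Bennett form | of order $\ln K/\ln\ln K$ |
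| Theorem 1 | $3+o(1)$ |
| Optimal radius (Theorem 2) | $\sqrt5+o(1)$ |

**Proof** Suppose that (7) fails for some $\varepsilon$, whatever the constant. Then there is a sequence of instances $(p,n,\delta)$ whose $j$-th member satisfies $|x^*-F|>\varepsilon F+j(1+1/\lambda)$. Theorem 1 and (6) give $|x^*-F|\le3F$. Since also $F\le B^2\le4n/p_0$, we obtain

$$F\to\infty,\qquad \lambda F\to\infty,\qquad n\to\infty.\tag{8}$$

It suffices to show that $x^*/F\to1$ along a subsequence.

Let $h(u)=(1+u)\ln(1+u)-u$ for $u\ge-1$, and let $h^{-1}$ be its inverse on $[0,\infty)$. Put $\widetilde\beta(s)=\sqrt\lambda\,h^{-1}(s/\lambda)$ and $v_0=h^{-1}(t/\lambda)$. After passing to a subsequence, we are in one of three regimes:

- **(I)** $D(t)/\beta(t)^2$ tends to $0$ or to $\infty$.
- **(II)** $D(t)\asymp\beta(t)^2\asymp F$ and $v_0\to\infty$.
- **(III)** $D(t)\asymp\beta(t)^2\asymp F$ and $v_0$ is bounded.

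The next three lemmas concern sequences satisfying (8), and are proved in Appendix A.

**Lemma 2** *In regimes (II) and (III), we have $p_0F=O(1)$, $\kappa(t)\to0$, $t\to\infty$ and $\ln K=o(t)$. Also $\beta(s)\sim\widetilde\beta(s)$ uniformly in $s\in(0,t]$, so that $F\asymp\lambda v_0^2$. In (II), $t=o(F)$. In (III), $t\asymp K\asymp F=O(\lambda)$, and $D(s)=K+o(F)$ uniformly in $s\le t$.*

**Lemma 3** *In all three regimes, $x^*\ge F-o(F)$.*

**Lemma 4** *In regimes (II) and (III), $x^*\le M+o(F)$.*

Theorem 1 gives $x^*\le B^2$. In regime (I), we have $B^2\sim\max\{D(t),\beta(t)^2\}\le F$. In the other two regimes, Lemma 4 gives $x^*\le\min\{M,B^2\}+o(F)$. Thus $x^*\le F+o(F)$ in every case, and Lemma 3 completes the proof. $\square$

### 2.3 Points that are unlikely to be observed

The additive term in (7) can be large because of points that the sample will probably never visit. We can discard these points and charge the probability of visiting them to $\delta$.

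Let $P_j=p_1+\dots+p_j$, and call $j$ *admissible* if $P_j^n\ge1-\delta$. For admissible $j\ge2$, let $B_j$ be the quantity $B$ computed for the law $(p_1,\dots,p_j)/P_j$ at level $\delta_j=1-(1-\delta)/P_j^n$. When $\delta_j=0$, we use $t=\infty$.

**Corollary 1** *There is a universal $c>0$ such that the following holds for all $p$, $n$ and $\delta\in(0,1/3]$. If $j=1$ is admissible, then $x^*=n(1/p_1-1)$. Otherwise,*

$$c\min_{j\text{ admissible}}B_j^2\ \le\ x^*\ \le\ 2\min_{j\text{ admissible}}B_j^2 .$$

## 3 Consequences in Reinforcement Learning

Consider a $\gamma$-discounted MDP with $S$ states, $A$ actions and known rewards. Maillard et al. (2014) measure the hardness of a policy $\pi$ by $C^\pi$, the largest standard deviation of $V^\pi$ under a transition vector. Inserting Theorem 1 into their simulation lemma gives the following statement.

**Proposition 1** *Assume that every transition vector has at most $K$ support points, each of mass at least $p_0$. Estimate each vector from $n$ independent samples, and let $r$ be the right side of (3) with $t=\ln(SA/\delta)$. With probability at least $1-\delta$, the values $\widehat V^\pi$ in the estimated MDP satisfy, for all deterministic stationary policies $\pi$,*

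$$\|V^\pi-\widehat V^\pi\|_\infty\le\frac{\gamma\,r\,C^\pi}{1-\gamma}.$$

**Proof** By Theorem 1 and a union bound, all estimates are within $r$ of the truth in the dual norm. (Deterministic transitions are estimated exactly.) Let $T$ and $\widehat T$ be the true and estimated transition matrices of $\pi$. Then

$$V^\pi-\widehat V^\pi=\gamma(T-\widehat T)V^\pi+\gamma\widehat T(V^\pi-\widehat V^\pi).$$

In supremum norm, the first term is at most $\gamma rC^\pi$ and the second is at most $\gamma\|V^\pi-\widehat V^\pi\|_\infty$. $\square$

For $K=10$, $p_0=10^{-3}$, $n=10^4$ and $t=10$, the right side of (1) exceeds $2.8$, whereas $r<0.093$. Theorem 2 also limits any further gain. When its additive term is negligible, no valid ball in this norm has a radius below $(1/2-o(1))B/\sqrt n$.

## 4 Discussion and conclusion

To first order, the optimal radius solves a one-dimensional allocation problem. Part of the budget $\ln(1/\delta)$ is spent on the rarest point. The rest is spent on visiting other rare points or on inflating the fluctuations of all counts.

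Three questions remain open. First, our proof does not produce a value for $C_\varepsilon$, so an algorithm that needs a numerical guarantee should use Theorem 1 or Corollary 1. Second, when $x^*\sim K$, Theorem 2 does not describe the difference $x^*-K$, and U-statistic inequalities can bound it more tightly. Third, our lower bounds concern the confidence ball itself. We do not claim that planning with this ball yields optimal regret.

# Supplementary material

## A Proofs for the optimal radius

### A.1 Proof of Lemma 1

Nonnegativity and monotonicity are clear. Concavity follows from the convexity of $\mathrm{kl}(\cdot,p_0)$ and $\mathrm{KL}(\cdot\|p)$. We will use the entropy inequality

$$\theta\,\mathbb E_qf\le\mathrm{KL}(q\|p)+\ln\mathbb E_pe^{\theta f}.\tag{9}$$

(a) For $q\ne p$, let $f=(q/p-1)/\|q-p\|$. Then $\mathbb E_pf=0$, $\mathbb E_pf^2=1$ and $\mathbb E_qf=\|q-p\|$. By duality, $f(i)\le\|e_i-p\|\le b:=\sqrt{1/p_0-1}$.

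Bennett's lemma (Bennett, 1962; Hoeffding, 1963, Lemma 2) states that a centered variable $f\le b$ of unit variance satisfies

$$\mathbb Ee^{\theta f}\le\frac{e^{\theta b}+b^2e^{-\theta/b}}{1+b^2}\qquad(\theta\ge0).$$

The right side is the moment generating function of a standardized Bernoulli$(p_0)$ variable. Put $z=p_0+\sqrt{p_0(1-p_0)}\,\|q-p\|$, which lies in $[p_0,1]$. After rescaling $\theta$, (9) gives

$$\mathrm{KL}(q\|p)\ge\sup_{\theta\ge0}\{\theta z-\ln(1-p_0+p_0e^\theta)\}=\mathrm{kl}(z,p_0).$$

This is the first claim. Since $\mathbb E_pg=d$ and $0\le g\le1/p_0$, we have $\mathrm{Var}_pg\le d/p_0$. The second claim follows by duality.

(b) A centered $f\le b$ with variance at most $v$ obeys Bernstein's bound $\ln\mathbb E_pe^{\theta f}\le v\theta^2/(2-2b\theta/3)$ for $0<\theta<3/b$. Optimizing (9) gives $\mathbb E_qf\le\sqrt{2vu}+bu/3$, where $u=\mathrm{KL}(q\|p)$. Applied to a standardized Bernoulli$(p_0)$ variable, this gives the bound on $\beta$. Applied to $g-d$, it gives

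$$D(s)\le d+\sqrt{2ds/\lambda}+s/(3\lambda)\le\big(\sqrt d+\sqrt{s/(2\lambda)}\big)^2 .$$

The choice $q=p$ gives $D(s)\ge d$.

(c) In this range, $s=n\,\mathrm{kl}(\kappa(s),p_0)$. The claim follows from $\mathrm{kl}(z,p_0)\le(z-p_0)^2/(p_0(1-p_0))$. $\square$

### A.2 Proof of Lemma 2

Since $F\asymp D(t)\le1/p_0$, we have $p_0F=O(1)$ and $p_0\to0$. Then $\kappa(t)\le p_0+\sqrt{p_0F/n}\to0$.

The functions $z\mapsto\mathrm{kl}(z,p_0)$ and $z\mapsto p_0h(z/p_0-1)$ vanish at $p_0$, together with their first derivatives. Their second derivatives are $1/(z(1-z))$ and $1/z$. Hence, for $s\le t$,

$$(1-\kappa(t))\,s\le\lambda\,h\big(\kappa(s)/p_0-1\big)\le s .$$

Now $h^{-1}$ is concave, and $\beta(s)=\sqrt{\lambda/(1-p_0)}\,(\kappa(s)/p_0-1)$. So $\beta(s)\sim\widetilde\beta(s)$ uniformly, and $F\asymp\lambda v_0^2$. Recall also that $t=\lambda h(v_0)$ and $K\le F+1$.

In (II), $t/F\asymp h(v_0)/v_0^2\to0$. The number $z=\lambda v_0\asymp\sqrt{\lambda F}$ tends to infinity, and $t\sim z\ln v_0$. Thus $t\to\infty$ and $\ln K\le\ln z+\ln v_0+O(1)=o(t)$.

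In (III), $h(v_0)\asymp v_0^2$, so $t\asymp F=O(\lambda)$ and $\ln K=o(t)$. Lemma 1(a) gives $0\le D(s)-d\le\sqrt{K/\lambda}\,\beta(t)=O(\sqrt F)$ for $s\le t$. Since $D(t)\asymp F$, this also shows that $K\asymp F$. $\square$

### A.3 Proof of Lemma 3

Fix $\eta\in(0,1/2)$.

**Step 1: change of measure.** Suppose that a law $Q$ on samples satisfies $\mathrm{KL}(Q\|P)\le(1-\eta)t$, and that $Q(E)\to1$ for $E=\{\|Y_n\|^2>x\}$. Data processing gives

$$(1-\eta)t\ge\mathrm{kl}(Q(E),P(E))\ge Q(E)\ln(1/P(E))-o(1).$$

Since $t\ge\ln2$, eventually $P(E)>\delta$, that is, $x^*>x$.

**Step 2: the statistic under a product law.** Let the sample be i.i.d. with law $q$. Write $Y_n=\mu+Z$ with $\mu=\sqrt n(q-p)$, and assume $\|\mu\|^2+\mathbb E_qg=O(F)$. We claim that, in probability and uniformly over such $q$,

$$\|Y_n\|^2=\|\mu\|^2+\mathbb E_qg+o(F).\tag{10}$$

The covariance operator $\Sigma$ of $e_{X_1}$ has trace $\mathbb E_qg-\|\mu\|^2/n$, so (10) holds in expectation. Its operator norm is at most $\max_iq_i/p_i\le1+\|\mu\|/\sqrt\lambda$, which is $o(F)$ by (8). Thus $\mathrm{Var}\langle\mu,Z\rangle=o(F^2)$.

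The diagonal and off-diagonal parts of $\|Z\|^2=\frac1n\sum_{j,k}\langle e_{X_j}-q,e_{X_k}-q\rangle$ are uncorrelated, and $\|e_i-q\|^2\le2/p_0$. Therefore

$$\mathrm{Var}\|Z\|^2\le\frac2\lambda\,\mathrm{tr}\,\Sigma+2\,\mathrm{tr}\,\Sigma^2=o(F^2).$$

Chebyshev's inequality proves (10).

**Step 3: regimes (I) and (II).** Let $s$ maximize $D(s)+\beta(t-s)^2$ over $[0,t]$, and let $q'$ attain $D(s)$. If $q'_K\ge\kappa(t-s)$, put $q=q'$. Otherwise, let $q$ be the mixture of $q'$ and $e_K$ with $q_K=\kappa(t-s)$.

Mixing preserves the conditional law on $\{1,\dots,K-1\}$ and decreases the mass of that set. The chain rule then gives $\mathrm{KL}(q\|p)\le\mathrm{kl}(q_K,p_0)+\mathrm{KL}(q'\|p)$. In both cases,

$$n\,\mathrm{KL}(q\|p)\le t,\qquad\mathbb E_qg\ge D(s),\qquad\sqrt n\|q-p\|\ge\beta(t-s).$$

The second inequality holds because $g$ is largest at $K$. The third follows by testing the dual norm on the indicator of $K$.

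Apply Steps 1 and 2 to the i.i.d. law with marginal $(1-\eta)q+\eta p$. The hypothesis of Step 2 holds by Lemma 1(a) and (6). We obtain

$$x^*\ge(1-\eta)^2\max_{0\le s\le t}\{D(s)+\beta(t-s)^2\}-o(F).$$

In (I), the maximum is at least $\max\{D(t),\beta(t)^2\}\sim F$. In (II), it equals $M-o(F)$, because $t=o(F)$. Letting $\eta\to0$ settles both regimes.

**Step 4: regime (III).** Here we use a mixture of product laws. Let $s$ attain $M$, and put $s_1=(1-2\eta)s$ and $s_2=(1-2\eta)(t-s)$. Define $\sigma\ge0$ by $K(1+\sigma^2)=\Gamma(K,s_1)$, so that $\sigma=O(1)$. Let $q^0$ be the mixture of $p$ and $e_K$ with $q^0_K=\kappa(s_2)$.

The space $V=\{x:\ x_K=0,\ \sum_ix_i=0\}$ has dimension $K-2$ and is orthogonal to $q^0-p$. Let $G$ be a standard Gaussian vector of $(V,\|\cdot\|)$, conditioned on

$$\max_i|G_i|/\sqrt{p_i}\le K^{1/4},\qquad\big|\,\|G\|^2-K\big|\le K^{3/4}.$$

Before conditioning, each $G_i/\sqrt{p_i}$ has variance at most one, so this event has probability tending to one. The differential entropy of $G$ is therefore $\frac{K-2}2\ln(2\pi e)+o(K)$.

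Put $q^G=q^0+\sigma G/\sqrt n$. Since $K=O(\lambda)$ and $\kappa(t)\to0$, we have $q_i^G/p_i\to1$ and $q_i^0/p_i\to1$, uniformly in $G$ and $i<K$. Thus $q^G$ is eventually a probability vector. The function $\ln(q^0/p)$ is constant on $\{1,\dots,K-1\}$, so a second-order expansion gives

$$n\,\mathrm{KL}(q^G\|p)=n\,\mathrm{KL}(q^0\|p)+n\,\mathrm{KL}(q^G\|q^0)=s_2+\sigma^2K/2+o(K).$$

By orthogonality and Lemma 1(a),

$$n\|q^G-p\|^2=\beta(s_2)^2+\sigma^2K+o(K),\qquad\mathbb E_{q^G}g=K+o(K).\tag{11}$$

Let $Q$ be the law of a sample that is i.i.d. with law $q^G$ given $G$. Let $I$ be the mutual information between $G$ and this sample. Then $\mathrm{KL}(Q\|P)=\mathbb E[n\,\mathrm{KL}(q^G\|p)]-I$.

We bound $I$ from below by Shannon's argument (Cover and Thomas, 2006). Let $\Pi$ be the orthogonal projection on $V$. Then $\Pi Y_n=\sigma G+\Pi Z$, where $\mathbb E[Z|G]=0$ and $\mathbb E\|Z\|^2\le K+o(K)$. The estimator $\widehat G=\sigma\,\Pi Y_n/(1+\sigma^2)$ satisfies

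$$\mathbb E\|G-\widehat G\|^2=\frac{\mathbb E\|G-\sigma\Pi Z\|^2}{(1+\sigma^2)^2}\le\frac{K+o(K)}{1+\sigma^2}.$$

The conditional entropy of $G$ given the sample is at most the entropy of $G-\widehat G$. Gaussian laws maximize entropy for a given second moment, so $I\ge\frac K2\ln(1+\sigma^2)-o(K)$. Since $K\asymp t$, we eventually have

$$\mathrm{KL}(Q\|P)\le s_2+\tfrac K2\big(\sigma^2-\ln(1+\sigma^2)\big)+o(K)=s_1+s_2+o(K)\le(1-\eta)t .$$

Apply (10) conditionally on $G$, and then use (11) and Step 1. This gives

$$x^*\ge\Gamma(K,s_1)+\beta(s_2)^2-o(F)\ge(1-2\eta)^2M-o(F).$$

The last inequality uses the concavity of $\beta$, the properties of $\Gamma$, and $D(s)=K+o(F)$. Since $M\ge F$, letting $\eta\to0$ finishes the proof. $\square$

### A.4 Proof of Lemma 4

Suppose that $P(\|Y_n\|^2>M+\varepsilon F)>\delta$ along a subsequence, for some $\varepsilon>0$. Fix $\eta\in(0,1)$. Below, terms $o(\cdot)$ may depend on $\eta$, but the constants in $O(\cdot)$ do not. We use the standard facts that $h(u)/u^2$ decreases on $[-1,\infty)$, and that $\rho(z)=2(e^z-1-z)/z^2$ increases on $\mathbb R$, with $\rho(0)=1$.

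**Step 1: few points have a large excess.** Let $N_{k,i}$ be the number of visits to $i$ up to time $k$, and put

$$u_{k,i}=\frac{N_{k,i}-kp_i}{np_i},\qquad v=\eta v_0,\qquad m=\lceil3/\eta^2\rceil .$$

Call $i$ a *spike* if $u_{k,i}>v$ for some $k\le n$. Let $\tau_i$ be the first such time, with $\tau_i=n$ if there is none. For a fixed set $J$, the process

$$\exp\sum_{i\in J}\Big(N_{k\wedge\tau_i,i}\ln(1+v)-(k\wedge\tau_i)\,p_iv\Big)$$

is a supermartingale. Indeed, if $J'\subset J$ is the set of points not yet stopped, the next factor has conditional mean $(1+p(J')v)e^{-p(J')v}\le1$.

For a spike $i$, the final summand is at least

$$np_iv\ln(1+v)-\tau_ip_i\big(v-\ln(1+v)\big)\ge np_ih(v).$$

Moreover $\lambda h(v)\ge\eta^2\lambda h(v_0)=\eta^2t$. By Markov's inequality,

$$P(\text{all points of }J\text{ are spikes})\le\exp\big(-\eta^2t\,p(J)/p_0\big).$$

If the spikes have total mass above $mp_0$, then some set of at most $m$ spikes has mass at least $mp_0$. There are at most $(K+1)^m=e^{o(t)}$ sets of at most $m$ points. So the spikes have total mass at most $mp_0$, except with probability $e^{-3t+o(t)}$.

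**Step 2: fixing the spikes.** By Theorem 1 at level $e^{-2t}$ and concavity, $\max_k\|Y_k\|\le2B\le4\sqrt F$, except with probability $e^{-2t}$. Remove both exceptional events from $\{\|Y_n\|^2>M+\varepsilon F\}$. Since $t\to\infty$, what remains eventually has probability at least $\delta/2$.

Partition the remainder according to the set $J$ of spikes, which has at most $m$ points. The restriction $Y_n^J$ of $Y_n$ to $J$ lies in a ball of radius $4\sqrt F$ and dimension at most $m$. Cut this ball into pieces of diameter at most $\eta\sqrt F$, whose number is bounded in terms of $\eta$ alone, and refine the partition accordingly.

There are $e^{o(t)}$ parts in all, so one of them, $E$, satisfies $t':=\ln(1/P(E))\le(1+o(1))t$. From now on, $J$ is the deterministic set of spikes on $E$.

Define $Q$, $q_k$ and $\bar q$ from $E$ as in the proof of Theorem 1. We split the entropy between $J$ and its complement by setting

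$$s_J=n\sum_{i\in J}p_i\,h\Big(\frac{\bar q_i}{p_i}-1\Big),\qquad s_k=\mathbb E_Q\sum_{i\notin J}p_i\,h\Big(\frac{q_{k,i}}{p_i}-1\Big),\qquad s=\sum_{k=1}^ns_k .$$

Since $\mathrm{KL}(q\|p)=\sum_ip_ih(q_i/p_i-1)$, Jensen's inequality and (4) give $s_J+s\le t'$.

**Step 3: the contribution of $J$.** Put $\bar u_i=\bar q_i/p_i-1$ and $v_J=h^{-1}(s_J/\lambda)$. For $i\in J$ we have $\lambda h(\bar u_i)\le s_J$, so $\bar u_i\le v_J$. If $s_J>0$, it follows that $\bar u_i^2\le h(\bar u_i)\,v_J^2/h(v_J)$, and hence

$$\|\mathbb E_QY_n^J\|^2=n\sum_{i\in J}p_i\bar u_i^2\le\lambda v_J^2=\widetilde\beta(s_J)^2.$$

This bound is trivially true if $s_J=0$. Under $Q$, the vector $Y_n^J$ lies within $\eta\sqrt F$ of its mean. Therefore

$$\mathbb E_Q\|Y_n^J\|^2\le\widetilde\beta(s_J)^2+\eta^2F.\tag{12}$$

**Step 4: a recursion outside $J$.** Let $y_k=\mathbb E_Q\|Y_k^{J^c}\|^2$ and $w_k=\mathbb E_Q\|(e_{X_k}-p)^{J^c}\|^2$. Note that $y_0=0$ and $y_k\le16F$. Expanding the square gives

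$$y_k=y_{k-1}+\frac{w_k}n+2\,\mathbb E_Q\sum_{i\notin J}u_{k-1,i}\,(q_{k,i}-p_i).$$

The functions $h$ and $z\mapsto e^z-1-z$ are convex conjugates. So for $\theta>0$ and $u\le v$,

$$\theta u\,(q_{k,i}-p_i)\le p_ih(q_{k,i}/p_i-1)+\tfrac12p_i\theta^2u^2\rho(\theta v).$$

Under $Q$ we have $u_{k-1,i}\le v$ for all $i\notin J$. Also $\sum_{i\notin J}p_iu_{k-1,i}^2=\|Y_{k-1}^{J^c}\|^2/n$. Hence, for every $\theta>0$,

$$y_k\le\Big(1+\frac{\theta\rho(\theta v)}n\Big)y_{k-1}+\frac{w_k}n+\frac{2s_k}\theta.\tag{13}$$

The next two steps deduce from (13) that

$$y_n\le\Gamma(D(s),s)+O(\eta F).\tag{14}$$

**Step 5: proof of (14) in regime (II).** Let $L=\ln(1+v_0)$ and $\theta=L/v$. Then $\theta\rho(\theta v)\le2/(\eta L)\to0$. Since $t=\lambda h(v_0)\le\lambda v_0L$, we also have $2s/\theta\le(2+o(1))\eta\lambda v_0^2=O(\eta F)$. Summing (13) gives

$$y_n\le\frac1n\sum_kw_k+O(\eta F)\le1+\sum_{i\notin J}\frac{\bar q_i}{p_i}+O(\eta F).$$

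Let $\tilde q$ equal $\bar q$ outside $J$ and $p$ on $J$, and let $c$ be its total mass. By the Cauchy–Schwarz inequality and Lemma 2,

$$|c-1|\le\sqrt{p(J)}\,\|\bar q-p\|\le4\sqrt{mp_0F/n}\to0 .$$

By Jensen's inequality,

$$\frac sn\ge\sum_ip_ih(\tilde q_i/p_i-1)=c\,\mathrm{KL}(\tilde q/c\,\|\,p)+h(c-1)\ge c\,\mathrm{KL}(\tilde q/c\,\|\,p).$$

Hence $\sum_{i\notin J}\bar q_i/p_i\le c\,(D(s/c)+1)\le D(s)+o(F)$, by the concavity and monotonicity of $D$. Since $D(s)\le\Gamma(D(s),s)$, this proves (14).

**Step 6: proof of (14) in regime (III).** Define $\sigma>0$ by $d(1+\sigma^2)=\Gamma(d,s+1)$. Then $\sigma=O(1)$, and $\bar\rho:=\rho(\sigma^2v)$ lies in $[1,1+O(\eta)]$. Choose

$$\theta_k=\frac{\sigma^2}{1+\bar\rho\,\sigma^2k/n}.$$

These numbers satisfy $\rho(\theta_kv)\le\bar\rho$ and $\theta_k(1+\bar\rho\theta_k/n)\le\theta_k(1+\bar\rho\theta_{k-1}/n)=\theta_{k-1}$. So (13) with $\theta=\theta_k$ gives

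$$\theta_ky_k\le\theta_{k-1}y_{k-1}+\theta_kw_k/n+2s_k .$$

By Lemma 1(a), $w_k\le\mathbb E_Qg(X_k)\le d+\sqrt{K/p_0}\,\mathbb E_Q\|q_k-p\|$. By (5), the average over $k$ of the last term is at most $\sqrt{K/\lambda}\,\beta(t')=o(F)$. We also have $\theta_k\le\sigma^2$ and $\frac1n\sum_{k=1}^n\theta_k\le\ln(1+\sigma^2)$. Summing over $k$ yields

$$\theta_ny_n\le d\ln(1+\sigma^2)+2s+\sigma^2o(F)\le\sigma^2\big(d+o(F)\big).$$

Thus $y_n\le(1+\bar\rho\sigma^2)(d+o(F))\le\Gamma(d,s+1)+O(\eta F)$. Finally, $\Gamma(d,s+1)\le\Gamma(D(s),s)+o(F)$ by homogeneity, continuity and monotonicity. This proves (14).

**Step 7: conclusion.** Let $\alpha=t/\max\{t,t'\}$, so that $\alpha\to1$ and $\alpha s_J+\alpha s\le t$. By the concavity of $\widetilde\beta$ and $D$, the homogeneity of $\Gamma$, and Lemma 2,

$$\widetilde\beta(s_J)^2+\Gamma(D(s),s)\le\alpha^{-2}\Big[\widetilde\beta(t-\alpha s)^2+\Gamma\big(D(\alpha s),\alpha s\big)\Big]\le(1+o(1))M .$$

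Moreover $M=O(F)$, because $t\le F$. Adding (12) and (14) therefore gives

$$M+\varepsilon F<\mathbb E_Q\|Y_n\|^2\le M+O(\eta F).$$

This is a contradiction when $\eta$ is small enough. $\square$

### A.5 Proof of Corollary 1

If $j=1$ is admissible, then $\|Y_n\|^2=n(1/p_1-1)$ with probability at least $1-\delta>\delta$. This proves the first claim. Assume from now on that $j=1$ is not admissible.

For admissible $j$, let $E_j$ be the event that the sample lies in $\{1,\dots,j\}$. Given $E_j$, the sample is i.i.d. with law $(p_1,\dots,p_j)/P_j$. Let $W_j$ be its Pearson statistic with respect to that law. On $E_j$ we have $\|Y_n\|^2=W_j/P_j+n(1/P_j-1)$. Since $1/P_j\le(3/2)^{1/n}\le1+1/(2n)$,

$$W_j\le\|Y_n\|^2\le\tfrac32W_j+\tfrac12\quad\text{on }E_j.\tag{15}$$

**Upper bound.** By Theorem 1, whose conclusion holds surely when $t=\infty$, the event $E_j\cap\{W_j\le B_j^2\}$ has probability at least $P_j^n(1-\delta_j)=1-\delta$. Since $B_j\ge1$, (15) gives $x^*\le2B_j^2$.

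**Lower bound.** The points $i$ with $np_i\le1/2$ and $4np_ix^*<1$ form a possibly empty set $\{j+1,\dots,K\}$. A visit to one of them forces $\|Y_n\|^2\ge1/(4np_i)>x^*$. Hence $\{\|Y_n\|^2\le x^*\}\subset E_j$. It follows that $j$ is admissible, that $j\ge2$, and, by (15), that $P(W_j>x^*\,|\,E_j)\le\delta_j$.

Theorem 2 with $\varepsilon=1/2$, together with (6), now gives

$$B_j^2\le C\Big(x^*+1+\frac1{np_j}\Big)$$

for a universal $C$. This also holds in the excluded case $\delta_j<(p_j/P_j)^n$, because the quantile of $W_j$ is then $n(P_j/p_j-1)\ge B_j^2/4$.

It remains to show that $1+1/(np_j)=O(x^*)$. The count $N$ of the point $j$ is binomial, with $p_j\le1/2$. It satisfies $(N-np_j)^2\le np_jx^*$ with probability at least $2/3$.

Suppose that $4np_jx^*<1$. Then $np_j>1/2$ by the choice of $j$, and $N$ takes a single value $k\in\{1,\dots,n-1\}$ with probability at least $2/3$. But Stirling's bounds give

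$$P(N=k)\le\sqrt{\frac n{2\pi k(n-k)}}\le\frac1{\sqrt\pi}<\frac23 .$$

Therefore $1/(np_j)\le4x^*$. This also bounds $x^*$ away from zero when $np_j$ is below a fixed constant. When $np_j$ exceeds a large enough universal constant, the Berry–Esseen theorem applied to $N$ gives $x^*\ge1/8$. $\square$
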